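\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\bf A sharp variational Bernstein--von Mises theorem for Gaussian mixtures of arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
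\maketitle

\begin{abstract}
We determine when mean-field variational Bayes (VB) reproduces, in total variation, the posterior of a $K$-component Gaussian mixture in $\R^p$. The dimension may exceed the sample size $n$, and no sparsity is assumed. Let $\Delta\to\infty$ be the separation of the means and $\eps=\Phi(-\Delta/2)$. If $\Delta^2$ is below $2K(p/n)\log n$, both VB and the posterior lose a component. Above this level, the variational Bernstein--von Mises theorem holds if and only if $p\eps^2+p^2\eps/n\to0$. When that quantity diverges, the posterior is asymptotically singular to every product measure, so no other mean-field method can succeed either. For $p=o(n)$ we also obtain an exact asymptotic formula for the total variation error of VB, and nominal coverage of its credible sets.
\end{abstract}

\section{Introduction}

Variational Bayes (VB) replaces a posterior by the nearest member of a factorized family. It is the usual way to fit latent variable models that are too large for Markov chain Monte Carlo \citep{blei}, and its output is often read as if it were the posterior. This paper determines when that reading is correct in the standard example, a Gaussian mixture, whatever the dimension.

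In fixed dimension the theory is well developed. \citet{wangblei} formulated the variational Bernstein--von Mises theorem. \citet{wt} observed that VB intervals for mixtures are too short. \citet{hanyang} and \citet{zhangyang} proved that the limiting precision of VB is the diagonal of the complete-data information, which exceeds the Fisher information by the missing information. \citet{pham} derived limit laws for overfitted mixtures.

Less is known when the dimension grows. For the exact posterior of a smooth model, normal approximation is available when $p^2=o(n)$ \citep{katsevich}. \citet{kr} and \citet{sheng} obtained dimension-dependent bounds for Gaussian and mean-field approximations without local latent variables. With latent variables, \citet{zhong} found sharp conditions for the Kullback--Leibler (KL) error \emph{per latent variable} to vanish in topic models, and \citet{ghorbani} showed that mean-field inference can fail when $p\asymp n$. In probit regression with $p\to\infty$, \citet{fasano} showed that mean-field VB fails while a partially factorized approximation becomes exact.

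Our starting point is \citet{yxw}. They state a variational Bernstein--von Mises theorem for $p^3=o(n)$ and illustrate it with well-separated Gaussian mixtures, noting that most of their conditions are hard to verify there. They ask about other divergences, about tempering, and about dimensions exceeding $n$, for which they expect restrictions such as sparsity to be needed. We study their mixture model,
\begin{equation}\label{model}
\mu_k\sim N(0,\lambda^{-1}I_p),\qquad c_i\sim\mathrm{Unif}\{1,\dots,K\},\qquad x_i\mid c_i,\mu\sim N(\mu_{c_i},I_p),
\end{equation}
with $K\ge2$ and $\lambda>0$ fixed. The data are $x_i=\mu^0_{c_i^0}+g_i$, $i\le n$, with independent uniform labels $c_i^0$ and noise $g_i\sim N(0,I_p)$. Both $p$ and $\mu^0$ depend on $n$. The VB posterior $Q^*$ is the $\mu$-factor of a global maximizer of the evidence lower bound (ELBO) over distributions $q(\mu)\prod_iq(c_i)$. Put
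\[
\Delta=\min_{k\ne l}\|\mu_k^0-\mu_l^0\|,\qquad \eps=\Phi(-\Delta/2),\qquad R_n=p\eps^2+\frac{p^2\eps}{n}.
\]
Thus $\eps$ is the Bayes classification error for the closest pair of components. For diverging separation and means of norm $O(\Delta)$, we prove the following, up to relabeling of the components.
\begin{itemize}
\item[(1)] When $\Delta^2$ is above $2K(p/n)\log n$, the VB posterior and the exact posterior merge in total variation with each other, and with an explicit Gaussian, if and only if $R_n\to0$. When $\Delta^2$ is below that level, both lose a component. The resulting sharp threshold for $\Delta^2$ is
\begin{equation}\label{threshold}
\Delta_*^2=\max\left\{4\log(p\wedge n),\ \ 8\log\frac{(p\wedge n)^2}{n},\ \ \frac{2Kp}{n}\log n\right\}.
\end{equation}
\item[(2)] Above $2K(p/n)\log n$, if $R_n\to\infty$, then \emph{every} distribution with independent $\mu_1,\dots,\mu_K$ is at distance $1-o_P(1)$ from the posterior. Changing the divergence or tempering the likelihood therefore cannot improve the threshold.
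\item[(3)] For $p=o(n)$, and again above $2K(p/n)\log n$, the total variation error of VB is $2\Phi(s_n/2)-1+o_P(1)$ with $s_n$ explicit. For two components, $s_n^2\sim\frac{\pi^2}{2}p\eps^2+\frac{\pi}{4}p^2\eps/n$.
\item[(4)] If $R_n\to0$ and $p+\Delta^2=o(n)$, the whole $Kp$-dimensional VB estimator is asymptotically normal, and VB credible intervals and balls have nominal coverage.
\end{itemize}
All statements concern the global optimum of the ELBO and the untruncated posterior. None relies on a result of \citet{yxw}.

Section \ref{sec:prelim} introduces the reference Gaussian and localizes both posteriors. Section \ref{sec:post} studies the dependence in the exact posterior. Section \ref{sec:main} contains the main theorems, Section \ref{sec:app} applies them, and Section \ref{sec:concl} concludes. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

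We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|P-Q\|_\TV=\sup_A|P(A)-Q(A)|$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$. Limits of random quantities are in probability. For a draw from a posterior, $O_P$ and $o_P$ refer to the joint law of the data and the draw. The components are numbered so that $\|\mu_1^0-\mu_2^0\|=\Delta$.

Let $\cS$ be the span of $\mu_1^0,\dots,\mu_K^0$, with orthogonal projection $P_\cS$. Write $x_i=y_i+\xi_i$ with $y_i=P_\cS x_i$, and let $\cF$ be generated by all $(y_i,c_i^0)$. The $\xi_i$ are independent standard normal vectors in $\cS^\perp$, independent of $\cF$. We use two conditions.
\begin{itemize}
\item[(C1)] $\Delta\to\infty$, and $\max_k\|\mu_k^0\|\le L\Delta$ for a constant $L$.
\item[(C2)] $\Delta^2\ge(1+\kappa)\,2K(p/n)\log n$ for a constant $\kappa>0$ and all large $n$.
\end{itemize}
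Condition (C1) is assumed throughout, so $\eps\asymp e^{-\Delta^2/8}/\Delta$. If $p=o(n)$ and $R_n=O(1)$, then $\Delta^2\gtrsim\log p$ and (C2) is automatic.

\subsection{The posterior, the VB posterior and the reference Gaussian}

An allocation is an $n\times K$ matrix $\varphi$ whose rows are probability vectors. A labeling $c$ is identified with its indicator matrix. Define
\begin{gather*}
n_k(\varphi)=\sum_i\varphi_{ik},\qquad S_k(\varphi)=\sum_i\varphi_{ik}x_i,\qquad m_k(\varphi)=\frac{S_k(\varphi)}{n_k(\varphi)+\lambda},\\
Q_\varphi=\bigotimes_kN\Big(m_k(\varphi),\frac{I_p}{n_k(\varphi)+\lambda}\Big),\qquad d(\varphi)=\sum_i(1-\varphi_{i,c_i^0}),\\
\Psi(\varphi)=\sum_k\left\{\frac{\|S_k(\varphi)\|^2}{2(n_k(\varphi)+\lambda)}-\frac p2\log\Big(1+\frac{n_k(\varphi)}\lambda\Big)\right\}.
\end{gather*}
Let $\bar\Pi$ be the posterior of $(\mu,c)$. Gaussian integration shows that $\bar\Pi(c)\propto e^{\Psi(c)}$ and $\mu\mid c\sim Q_c$. Given $\mu$, the labels are independent with probabilities
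\[
w_{ik}(\mu)=\frac{e^{-\|x_i-\mu_k\|^2/2}}{\sum_le^{-\|x_i-\mu_l\|^2/2}}.
\]
The same integration shows that, for label factors $\varphi$, the ELBO is maximized by $q(\mu)=Q_\varphi$, with value $\Psi(\varphi)-\sum_{i,k}\varphi_{ik}\log\varphi_{ik}$ up to a constant. Hence $Q^*=Q_{\varphi^*}$ for a maximizer $\varphi^*$ of this function. Requiring $q(\mu)$ to be Gaussian or fully factorized changes nothing. The VB estimator is $\hat\mu=m(\varphi^*)$.

To remove label switching, let $\cD$ be the set of $\mu$ for which no permutation of the components reduces $\|\mu-\mu^0\|$. Then $\bar\Pi(\mu\in\cD)=1/K!$, and
\[
\Pi=\bar\Pi(\,\cdot\mid\mu\in\cD)
\]
is the law of a relabeled posterior draw. We label $Q^*$ so that $\hat\mu\in\cD$. Distances to $\Pi$ refer to its $\mu$-marginal unless stated otherwise.

The \emph{reference Gaussian} is $G=Q_{w^0}$, where $w^0=w(\mu^0)$. Write $G=N(\tilde m,\Lambda^{-1})$, and let $\dot\ell_k=\sum_iw^0_{ik}(x_i-\mu_k^0)$ be the score. Its $i$th summand is $\E[1\{c_i^0=k\}g_i\mid x_i]$, which is centered with covariance at most $I_p/K$. Therefore
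\begin{equation}\label{G}
\begin{gathered}
\tilde m_k-\mu_k^0=\frac{\dot\ell_k-\lambda\mu_k^0}{n_k(w^0)+\lambda},\qquad n_k(w^0)=\frac nK+O_P(\sqrt n),\\
\|\dot\ell_k\|=O_P(\sqrt{np}),\qquad \|P_\cS\dot\ell_k\|=O_P(\sqrt n).
\end{gathered}
\end{equation}

\subsection{Ambiguous observations}

Define the $\cF$-measurable quantities $\omega_i=1-w^0_{i,c_i^0}$ and $\tau_i=\Delta+\|y_i\|$, the matrices $C_i=\diag(w_i^0)-w_i^0w_i^{0\top}$, and the set of ambiguous observations
\[
\cI=\{i:\ w_{i1}^0\wedge w_{i2}^0\ge1/4,\ \|y_i\|\le(L+1)\Delta\}.
\]
Every entry of $C_i$ is at most $\omega_i$ in absolute value.

\begin{lemma}\label{lem:overlap}
For each fixed $a\ge0$, $\E[\omega_ie^{a\tau_i/\Delta}]\lesssim\eps$, and hence $\sum_i\omega_i\tau_i^a=O_P(n\eps\Delta^a)$. Moreover, $\Pb(i\in\cI)\asymp\eps$.
\end{lemma}

\subsection{Localization}

\begin{lemma}\label{lem:local}
Assume (C2).
\begin{itemize}
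\item[(i)] $d(\varphi^*)=o_P(n)$ and $\|\hat\mu-\mu^0\|=o_P(\Delta)$. For some $\gamma_n\to0$ and $\cC=\{c:d(c)\le\gamma_nn\}$, the laws of $(\mu,c)$ under $\Pi$ and $\bar\Pi(\cdot\mid c\in\cC)$ are at total variation distance $o_P(1)$. Under either law, $\|\mu-\mu^0\|=o_P(\Delta)$.
\item[(ii)] If $\Delta^2/\log n\to\infty$, then $\Pi(c=c^0)\to1$.
\item[(iii)] If $\Delta^2=O(\log n)$, then under $\Pi$ we have $\|\mu-\mu^0\|=O_P(1)$ and $\|P_\cS(\mu_k-\mu_k^0)\|=O_P(1/\Delta)$.
\end{itemize}
\end{lemma}

\textit{Proof sketch of Lemma \ref{lem:local}.} Emptying a component increases $\Psi$ by about $(p/2)\log n$ and costs at least about $n\Delta^2/(4K)$ in fit. Once this is excluded, a local expansion at $c^0$ applies, as in analyses of $k$-means \citep{luzhou}.

To treat $\Pi$ and $Q^*$ together, we add one coordinate. Embed $\R^p$ in $\R^{p+1}$, and for $\nu\in(\R^{p+1})^K$ let
\[
f(\nu)=\sum_i\log\sum_ke^{-\|x_i-\nu_k\|^2/2}-\frac\lambda2\|\nu\|^2.
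\]
Up to constants, $f$ restricted to $(\R^p)^K$ is the log posterior density. At $\nu_k=(m_k,t_k)$ with $t_k>0$, the function $f(\nu)+p\sum_k\log t_k$ is, up to a constant, the ELBO of $\bigotimes_kN(m_k,t_k^2I_p/p)$ maximized over $\varphi$.

\begin{lemma}\label{lem:concave}
Let $p=o(n)$ and $\Delta^2=O(\log n)$. There is a constant $\eta\in(0,1/8]$ such that, with probability tending to one, $\nabla^2f\preceq-\frac n{2K}I$ throughout $B=\{\nu:\max_k\|\nu_k-\mu_k^0\|\le\eta\Delta\}$.
\end{lemma}

With $\delta_k=\mu_k-\mu_k^0$, put $b_{ik}=(x_i-\mu_k^0)^\top\delta_k-\|\delta_k\|^2/2$ and $b_i=\max_k|b_{ik}|$. Then
\begin{equation}\label{tilt}
w_{ik}(\mu)=\frac{w_{ik}^0e^{b_{ik}}}{\sum_lw_{il}^0e^{b_{il}}},\qquad e^{-2b_i}\le\frac{w_{ik}(\mu)}{w_{ik}^0}\le e^{2b_i}.
\end{equation}
The same definitions apply to $\nu$. Let $\Pi_M$ be the posterior conditioned on
\[
B_M=\{\mu:\ \|\delta_k\|\le M\sqrt{p/n}\text{ and }\|P_\cS\delta_k\|\le M/\Delta\text{ for all }k\}.
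\]

\begin{lemma}\label{lem:cavity}
Let $p=O(n)$ and $\Delta^2=O(\log n)$.
\begin{itemize}
\item[(i)] For fixed $M$ there is a constant $a$ such that $\E[\int e^{2b_i}d\Pi_M\mid\cF]\lesssim e^{a\tau_i/\Delta}$. Also $\E\int d(c)\,d\Pi_M\lesssim n\eps$.
\item[(ii)] $\lim_{M\to\infty}\limsup_n\E\,G(B_M^c)=0$. Under (C2) the same holds for $\Pi$.
\end{itemize}
\end{lemma}

\textit{Proof sketch of Lemma \ref{lem:cavity}.} Part (i) is a leave-one-out, or cavity, estimate. Part (ii) follows from \eqref{G} and Lemmas \ref{lem:local} and \ref{lem:concave}.

\section{The exact posterior and its dependence structure}\label{sec:post}

The part of the missing information orthogonal to $\cS$ is
\[
H=\sum_iC_i\otimes\xi_i\xi_i^\top.
\]
The next theorem shows that $H$ accounts for the entire difference between the two posteriors.

\begin{theorem}\label{thm:gauss}
Let $p=o(n)$, $\Delta^2=O(\log n)$ and $R_n=O(1)$. Then $\|H\|=o_P(n)$. With $m^\circ=\tilde m+(\Lambda-H)^{-1}H(\tilde m-\mu^0)$, we have $n^{-2}\|H\|_F^2+n\|m^\circ-\tilde m\|^2=O_P(R_n)$ and
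\[
\|\Pi-N(m^\circ,(\Lambda-H)^{-1})\|_\TV\to0,\qquad \|Q^*-N(m^\circ,\Lambda^{-1})\|_\TV\to0.
\]
\end{theorem}

\textit{Proof sketch of Theorem \ref{thm:gauss}.} We expand the gradient of $f$ in mean square, keeping a factor $\omega_i$ in every remainder. Strong concavity converts this into a KL bound. The use of a logarithmic Sobolev inequality for such a purpose is borrowed from \citet{lacker}.

Let $\cM$ be the set of all probability measures under which $\mu_1,\dots,\mu_K$ are independent. The factors may be arbitrary distributions on $\R^p$.

\begin{theorem}\label{thm:product}
Let $p=O(n)$ and $\Delta^2=O(\log n)$.
\begin{itemize}
\item[(i)] If $R_n\to\infty$, then $\|\Pi-G\|_\TV\to1$. If also (C2) holds, then $\inf_{Q\in\cM}\|\Pi-Q\|_\TV\to1$.
\item[(ii)] If $R_n\asymp1$ and (C2) holds, then $\inf_{Q\in\cM}\|\Pi-Q\|_\TV$ does not tend to zero in probability.
\end{itemize}
\end{theorem}

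\textit{Proof sketch of Theorem \ref{thm:product}.} An observation that leaves one cluster enters another. For two posterior draws, the displacement of $\mu_1$ and the total displacement of the other means therefore have a negative inner product on the span of the ambiguous observations. Under a product measure this inner product is symmetric about zero.

\section{Asymptotic properties of the VB posterior}\label{sec:main}

We now state the central result. It places no upper bound on $p$ in terms of $n$.

\begin{theorem}[Sharp variational Bernstein--von Mises theorem]\label{thm:main}
Under (C1) and (C2), the following are equivalent:
\begin{itemize}
\item[(a)] $p\eps^2+p^2\eps/n\to0$;
\item[(b)] $\|Q^*-G\|_\TV+\|\Pi-G\|_\TV\to0$;
\item[(c)] $\|Q^*-\Pi\|_\TV\to0$;
\item[(d)] $\inf_{Q\in\cM}\|Q-\Pi\|_\TV\to0$.
\end{itemize}
If instead $p\eps^2+p^2\eps/n\to\infty$, then $\inf_{Q\in\cM}\|Q-\Pi\|_\TV\to1$.
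\end{theorem}

\textit{Proof sketch of Theorem \ref{thm:main}.} Theorem \ref{thm:product} gives necessity. Sufficiency follows from Theorem \ref{thm:gauss} where it applies. In the remaining cases, the posterior recovers all labels.

The two terms of $R_n$ have different origins. Together, the ambiguous observations create a correlation of order $\eps$ between $\mu_1$ and $\mu_2$ in each of $p$ coordinates, which contributes $p\eps^2$. In addition, each of these roughly $n\eps$ observations creates a correlation of order $p/n$ in its own direction, which contributes $n\eps(p/n)^2$. The next theorem makes this exact.

\begin{theorem}[Exact error of VB]\label{thm:exact}
Assume (C1), (C2) and $p=o(n)$. Then
\[
\|Q^*-\Pi\|_\TV=2\Phi(s_n/2)-1+o_P(1),\qquad s_n^2=\frac{K^2}2\Big\{p\|\E C_1\|_F^2+\frac{p^2}n\E\|C_1\|_F^2\Big\}\asymp R_n.
\]
\end{theorem}

The constant in (C2) cannot be lowered.

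\begin{theorem}[Loss of a component]\label{thm:collapse}
Assume (C1) and $\Delta^2\le(1-\kappa)2K(p/n)\log n$ for a constant $\kappa>0$. Then $\min_kn_k(\varphi^*)\le n/\log n$ with probability tending to one, and $\Pi\{\min_kn_k(c)\le n/\log n\}\to1$. Moreover, $\|Q^*-G\|_\TV\to1$ and $\|\Pi-G\|_\TV\to1$.
\end{theorem}

\citet{chandra} showed that mixture posteriors can merge all clusters when $p\to\infty$ with $n$ fixed. Lemma \ref{lem:local} and Theorem \ref{thm:collapse} locate the onset of merging in model \eqref{model}.

\begin{corollary}\label{cor:threshold}
Assume (C1), fix $\kappa\in(0,1)$, and define $\Delta_*$ by \eqref{threshold}. If $\Delta^2\ge(1+\kappa)\Delta_*^2$, then $\|Q^*-G\|_\TV+\|\Pi-G\|_\TV\to0$. If $\Delta^2\le(1-\kappa)\Delta_*^2$, then $\|\Pi-G\|_\TV\to1$.
\end{corollary}

\begin{remark}
For $p=n^a$, the ratio $\Delta_*^2/\log n$ eventually equals $4a$ if $0<a\le2/3$, and $16a-8$ if $2/3\le a<1$. In this range, exact recovery of the labels requires $\Delta^2\ge(8-o(1))\log n$ \citep{chenyang,ndaoud}. Thus VB can be asymptotically exact while polynomially many labels remain uncertain, even when $p^2\gg n$.
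\end{remark}

For $p=o(n)$ the reference Gaussian takes the classical form. Let $V$ be the Fisher information of one observation at $\mu^0$.

\begin{corollary}\label{cor:classical}
Assume (C1), $p+\Delta^2=o(n)$ and $R_n\to0$. Then $Q^*$ and $\Pi$ are at total variation distance $o_P(1)$ from $N(\mu^0+V^{-1}\dot\ell/n,\ \Sigma/n)$ for each of $\Sigma=V^{-1}$, $\diag(V)^{-1}$ and $KI_{Kp}$. There are vectors $Z_n\sim N(0,I_{Kp})$ such that
\[
\big\|\sqrt{n/K}\,(\hat\mu-\mu^0)-Z_n\big\|\to0.
\]
Equal-tailed VB credible intervals for deterministic linear functionals, and VB credible balls centered at $\hat\mu$, have asymptotically nominal coverage.
\end{corollary}

\section{Applications}\label{sec:app}

For two components, the error of VB has a closed form.

\begin{proposition}\label{prop:two}
If $K=2$, then $s_n^2\sim\dfrac{\pi^2}2\,p\eps^2+\dfrac\pi4\,\dfrac{p^2\eps}n$.
\end{proposition}

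The simulation design of \citet{yxw} has $\mu_2^0=-\mu_1^0=w1_p$ with $w$ fixed, so $\Delta^2=4w^2p$. By Theorem \ref{thm:main}, VB is asymptotically exact in that design whenever $n,p\to\infty$, at any relative rate. At smaller separations, a restriction on the dimension does not suffice.

\begin{proposition}\label{prop:diag}
Assume (C1), (C2) and $p\eps^2\to\infty$. Then
\[
\inf_m\|Q^*-N(m,\diag(V)^{-1}/n)\|_\TV\to1,\qquad\text{although}\quad\|V-I_{Kp}/K\|\to0.
\]
\end{proposition}

\begin{remark}
Proposition \ref{prop:diag} applies to $p=\lfloor n^{1/4}\rfloor$ and $\Delta^2=2\log p$. So $p^3=o(n)$ and a well-conditioned information matrix do not yield the approximation in Theorem 5 and Corollary 3 of \citet{yxw}. The proof of their Lemma 4 identifies the Hessian of the variational log-likelihood with the Hessian at fixed label factors. These differ by the missing information, in agreement with \citet{hanyang}. On the other hand, under (C1) the separation condition of their Proposition 3 implies $p\eps\to0$. In that case Corollary \ref{cor:classical} proves the approximation for all $p+\Delta^2=o(n)$.
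\end{remark}

\section{Conclusion}\label{sec:concl}

In model \eqref{model}, once all components are retained, the single quantity $p\eps^2+p^2\eps/n$ decides whether a mean-field approximation can be accurate. Ordinary VB is accurate whenever any product measure is. Our results assume a fixed number of components, known weights and covariances, a fixed prior variance and diverging separation. They do not address whether coordinate ascent finds the global optimum. Unknown covariances, and priors tuned to the dimension so as to avoid the loss of a component, are natural next cases.

\appendix
\section*{Appendix}

We pass to subsequences whenever this helps to separate cases. We use the Gaussian Poincar\'e inequality and three other standard facts.
\begin{itemize}
\item[(F1)] If $\zeta_i$ are independent standard normal vectors of dimension at most $p$ and $\alpha_i\in[0,1]$, then $\|\sum_i\alpha_i\zeta_i\zeta_i^\top\|^{1/2}\le(\sum_i\alpha_i)^{1/2}+\sqrt p+t$ with probability at least $1-e^{-t^2/2}$. This is Chevet's inequality combined with Gaussian concentration \citep{vershynin}.
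\item[(F2)] If $P$ has a density on an open convex set whose logarithm has Hessian at most $-\alpha I$, then $\KL(Q\|P)\le(2\alpha)^{-1}\int\|\nabla\log(dQ/dP)\|^2dQ$ for $Q$ with a smooth positive density on that set \citep{bobkov}.
\item[(F3)] A convex $\alpha$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $\alpha^2$ \citep[Chapter 3]{blm}.
\end{itemize}
Let $\Gamma$ be the matrix with rows $g_i^\top$, and write $n_k^0=n_k(c^0)$ and $m_k^0=m_k(c^0)$. With probability tending to one,
\begin{equation}\label{good}
|n_k^0-n/K|\le n^{2/3},\quad \|\Gamma\|^2\lesssim n+p,\quad \sum_i\|P_\cS g_i\|\lesssim n,\quad \Big\|\sum_{i:c_i^0=k}g_i\Big\|^2\lesssim n(p+\log n).
\end{equation}

\section{Proof of Lemma \ref{lem:overlap}}

Condition on $c_i^0=l$ and fix $k\ne l$. Let $\Delta_{kl}=\|\mu_k^0-\mu_l^0\|\in[\Delta,2L\Delta]$. Let $Z$ be the component of $g_i$ along $\mu_k^0-\mu_l^0$, and $Z'$ the independent remainder of $P_\cS g_i$. Then $w_{ik}^0\le1\wedge\exp(\Delta_{kl}Z-\Delta_{kl}^2/2)$ and $\tau_i\le(L+1)\Delta+|Z|+\|Z'\|$. Substituting $Z=\Delta_{kl}/2+u$ gives
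\[
\E[w_{ik}^0e^{a\tau_i/\Delta}\mid c_i^0=l]\lesssim\int\exp\Big\{-\frac{(\Delta_{kl}/2+|u|)^2}2+\frac{a|u|}\Delta\Big\}du\lesssim\frac{e^{-\Delta_{kl}^2/8}}{\Delta_{kl}}\lesssim\eps.
\]
Summing over $k$ proves the first claim. Since $\omega_i\ge1/4$ for $i\in\cI$, it also gives $\Pb(i\in\cI)\lesssim\eps$.

For the lower bound take $l=1$ and $k=2$. The event $\{|Z-\Delta/2|\le1/\Delta,\ \|Z'\|\le1\}$ has probability $\gtrsim\eps$. On it, $|\log(w_{i1}^0/w_{i2}^0)|\le1$, and $y_i$ is within distance $2$ of the midpoint of $\mu_1^0$ and $\mu_2^0$. By the parallelogram law, every other mean has squared distance at least $3\Delta^2/4$ from that midpoint. The other weights are therefore $o(1)$. As $1/(1+e)>1/4$, we have $i\in\cI$ for large $n$. \qed

\section{Proof of Lemma \ref{lem:local}}

We work on the event \eqref{good}.

\textit{Step 1: a global estimate.} This step does not use (C2). For an allocation $\varphi$, write $n_k=n_k(\varphi)$, $n_{lk}=\sum_{i:c_i^0=l}\varphi_{ik}$, and $S_k(\varphi)=M_k+\Gamma^\top\varphi_{\cdot k}$ with $M_k=\sum_ln_{lk}\mu_l^0$. We have
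\[
\|M_k\|\le n_kL\Delta,\qquad |M_k^\top\Gamma^\top\varphi_{\cdot k}|\lesssim n_k\Delta n,\qquad \|\Gamma^\top\varphi_{\cdot k}\|^2\lesssim n_k(n+p).
\]
Also $\sum_k\|M_k\|^2/n_k=\sum_i\|\mu^0_{c_i^0}\|^2-\mathrm{SS}(\varphi)$, where
\[
\mathrm{SS}(\varphi)=\sum_k\frac1{n_k}\sum_{l<l'}n_{lk}n_{l'k}\|\mu_l^0-\mu_{l'}^0\|^2
\]
and empty components contribute zero. Consequently, uniformly in $\varphi$,
\begin{equation}\label{coarse}
\Psi(\varphi)-\Psi(c^0)=-\frac{\mathrm{SS}(\varphi)}2+\frac p2\sum_k\log\frac n{n_k+\lambda}+O(n\Delta+\Delta^2+p).
\end{equation}
Let $u=n-\sum_k\max_ln_{lk}$, and let $j$ be the number of $k$ with $n_k\le n/\log n$. Since $2\sum_{l<l'}n_{lk}n_{l'k}\ge n_k(n_k-\max_ln_{lk})$, we have $\mathrm{SS}(\varphi)\ge\Delta^2u/2$. Thus
\begin{equation}\label{coarse2}
\Psi(\varphi)-\Psi(c^0)\le-\frac{\Delta^2u}4+\frac{jp}2\log n+O(n\Delta+\Delta^2+p\log\log n).
\end{equation}

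\textit{Step 2: part (i).} We have $u\ge n-(K-j)\max_ln_l^0-jn/\log n=jn/K-o(n)$. Under (C2), the right side of \eqref{coarse2} is therefore at most
\[
-\frac\kappa{4(1+\kappa)}\Delta^2u+o(n\Delta^2).
\]
The entropy of $\varphi$ and the logarithm of the number of labelings are both at most $n\log K=o(n\Delta^2)$. Hence there is a deterministic $\gamma_n\to0$ such that $u\le\gamma_nn$ for $\varphi^*$, and for a set of labelings of $\bar\Pi$-mass $1-o(1)$. If $u\le\gamma_nn$, the map $k\mapsto\arg\max_ln_{lk}$ is a bijection, since otherwise $u\ge\min_ln_l^0$. After the corresponding relabeling, $d(\varphi)=u$.

Suppose $d=d(\varphi)\le\gamma_nn$. By (C2), $p/n=o(\Delta^2)$, so $\|m_k^0-\mu_k^0\|=o(\Delta)$. Put
\[
D_k=(n_k+\lambda)\{m_k(\varphi)-m_k^0\}=\sum_i(\varphi_{ik}-1\{c_i^0=k\})(x_i-m_k^0).
\]
The coefficients lie in $[-1,1]$ and have absolute sum at most $d$. Hence
\begin{equation}\label{Dk}
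|n_k-n_k^0|\le d,\qquad\|D_k\|\lesssim d\Delta+\sqrt{d(n+p)}.
\end{equation}
It follows that $\|m_k(\varphi)-\mu_k^0\|=o(\Delta)$. A draw from $Q_\varphi$ is then within $o_P(\Delta)$ of $\mu^0$, and so lies in $\cD$ with probability tending to one. This proves the claims about $Q^*$.

The $K!$ permuted copies of $\cC$ are disjoint, and each has $\bar\Pi$-mass $1/K!-o(1)$. Since $\bar\Pi(\mu\in\cD)=1/K!$, the symmetric difference of $\{c\in\cC\}$ and $\{\mu\in\cD\}$ has mass $o(1)$. This completes (i).

\textit{Step 3: parts (ii) and (iii).} For $c\in\cC$ and $d=d(c)$, completing the square at $m_k^0$ gives
\[
\Psi(c)-\Psi(c^0)=-\frac12\sum_i\big(\|x_i-m^0_{c_i}\|^2-\|x_i-m^0_{c_i^0}\|^2\big)+\sum_k\frac{\|D_k\|^2}{2(n_k+\lambda)}+O\Big(\frac{pd}n\Big).
\]
By \eqref{Dk}, the last two terms are $o(d\Delta^2)$. Expanding the squares in the first term, we obtain for large $n$
\begin{equation}\label{fine}
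\Psi(c)-\Psi(c^0)\le-\frac{d\Delta^2}3+2\sum_{i:c_i\ne c_i^0}\max_k|g_i^\top m_k^0|.
\end{equation}

Suppose $\Delta^2/\log n\to\infty$. After removing the contribution of $g_i$ from $m_k^0$, the rest is independent of $g_i$. A union bound gives $\max_{i,k}|g_i^\top m_k^0|\lesssim(p+\log n)/n+\Delta\sqrt{\log n}=o(\Delta^2)$ with probability tending to one. Then \eqref{fine} is at most $-d\Delta^2/4$. As $\sum_{d\ge1}(Kn)^de^{-d\Delta^2/4}\to0$, part (ii) follows.

Suppose $\Delta^2=O(\log n)$, so that $p=O(n)$ by (C2). By Cauchy--Schwarz, the sum in \eqref{fine} is $\lesssim\Delta\sqrt{dn}$. For a large constant $A$, \eqref{fine} is thus at most $-An/4$ whenever $d\ge An/\Delta^2$. A sum over at most $K^n$ labelings shows that $\Pi\{d(c)\le An/\Delta^2\}\to1$. For such $c$, \eqref{Dk} gives $\|m_k(c)-m_k^0\|\lesssim1/\Delta$. Both $m_k^0-\mu_k^0$ and $\mu_k-m_k(c)$ have norm $O_P(1)$, and their projections on $\cS$ are $O_P(n^{-1/2})$. This proves (iii). \qed

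\section{Proof of Lemma \ref{lem:concave}}

Let $\nu\in B$, $\delta_k=\nu_k-\mu_k^0$ and $\omega_i(\nu)=1-w_{i,c_i^0}(\nu)$. Call $i$ exceptional if $\|P_\cS g_i\|>\Delta/(16L)$ or $\max_k|g_i^\top\delta_k|>\Delta^2/16$. If $i$ is not exceptional and $k\ne c_i^0$, then
\[
\frac{\|x_i-\nu_k\|^2-\|x_i-\nu_{c_i^0}\|^2}2\ge\frac{(1-\eta)^2-\eta^2}2\Delta^2-\frac{\Delta^2}8-\frac{\Delta^2}8\ge\frac{\Delta^2}8,
\]
so $\omega_i(\nu)\le Ke^{-\Delta^2/8}$.

By Markov's inequality, there are $o_P(n/\Delta^2)$ exceptional indices of the first kind. Since $\|\Gamma\|^2\lesssim n$, there are at most $A\eta^2n/\Delta^2$ of the second kind, uniformly on $B$, with $A$ independent of $\eta$. There are $e^{o(n)}$ index sets of size $O(n/\Delta^2)$. By (F1) and $p=o(n)$, all the corresponding submatrices of $\Gamma$ have squared norm $o_P(n)$. Therefore, uniformly over $\nu\in B$, $k$ and unit vectors $v$,
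\[
\Delta^2\sum_i\omega_i(\nu)+\sum_i\omega_i(\nu)\{v^\top(x_i-\nu_k)\}^2\lesssim\{\eta^2+o_P(1)\}n.
\]
In particular, $\sum_iw_{ik}(\nu)=n/K+o_P(n)$. For $v=(v_1,\dots,v_K)$,
\[
v^\top\nabla^2f(\nu)v=-\sum_k\Big\{\sum_iw_{ik}(\nu)+\lambda\Big\}\|v_k\|^2+\sum_i\Var_{k\sim w_i(\nu)}\{v_k^\top(x_i-\nu_k)\}.
\]
Centering at the value for $k=c_i^0$ bounds the $i$th variance by $4\omega_i(\nu)\sum_k\{v_k^\top(x_i-\nu_k)\}^2$. Taking $\eta$ small proves the lemma. \qed

\section{Proof of Lemma \ref{lem:cavity}}

(i) Let $\langle\cdot\rangle$ denote integration under the posterior based on $(x_j)_{j\ne i}$ and conditioned on $B_M$. Relative to this measure, $\Pi_M$ has density proportional to $\sum_kw_{ik}^0e^{b_{ik}}\in[e^{-b_i},e^{b_i}]$. By Jensen's inequality,
\[
\int e^{2b_i}d\Pi_M\le\frac{\langle e^{3b_i}\rangle}{\langle e^{-b_i}\rangle}\le\langle e^{3b_i}\rangle\langle e^{b_i}\rangle\le\langle e^{4b_i}\rangle.
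\]
On $B_M$ we have $\|\delta_k\|=O(1)$ and $|b_{ik}|\le M\tau_i/\Delta+O(1)+|\xi_i^\top\delta_k|$. The measure $\langle\cdot\rangle$ does not involve $\xi_i$, so integrating over $\xi_i$ proves the first bound. By \eqref{tilt}, $\int d(c)\,d\Pi_M\le\sum_i\omega_i\int e^{2b_i}d\Pi_M$. Lemma \ref{lem:overlap} gives the second bound.

(ii) The claim for $G$ follows from \eqref{G}. For $\Pi$, in view of Lemma \ref{lem:local}(iii), it remains to show that $\|\delta\|=O_P(\sqrt{p/n})$ when $p=o(n)$. Let $B^0=B\cap(\R^p)^K\subset\cD$, which has $\Pi$-mass tending to one, and let $\Pi'=\Pi(\cdot\mid B^0)$. Apply the divergence theorem to $(\mu-\mu^0)e^{f(\mu)}$ on $B^0$. The boundary term is nonnegative, so Lemma \ref{lem:concave} gives
\[
0\le Kp+\int\delta^\top\nabla f\,d\Pi'\le Kp+\|\nabla f(\mu^0)\|\int\|\delta\|\,d\Pi'-\frac n{2K}\int\|\delta\|^2d\Pi'.
\]
As $\|\nabla f(\mu^0)\|=\|\dot\ell-\lambda\mu^0\|=O_P(\sqrt{np})$, we obtain $\int\|\delta\|^2d\Pi'=O_P(p/n)$. \qed

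\section{Proof of Theorem \ref{thm:gauss}}

\textit{Step 1: the size of $H$.} Let $\Omega=\sum_i\omega_i\xi_i\xi_i^\top$, so that $0\preceq H\preceq KI_K\otimes\Omega$. By (F1) and Lemma \ref{lem:overlap}, $\|\Omega\|=O_P(n\eps+p)$ and $\tr\Omega=O_P(n\eps p)$. Hence $\|H\|=o_P(n)$ and $\|H\|_F^2\le\|H\|\tr H=O_P(n^2R_n)$.

We restrict to the $\cF$-measurable event on which
\[
n_k(w^0)\ge\frac n{2K},\qquad\|P_\cS(\tilde m_k-\mu_k^0)\|\le\frac\Delta{\sqrt n},\qquad\max_i\tau_i^2\lesssim\log n.
\]
Its probability tends to one. Below, $L^2$ norms and subexponential norms $\|\cdot\|_{\psi_1}$ are conditional on $\cF$.

The part of $\tilde m_k-\mu_k^0$ in $\cS^\perp$ is $u_k=\sum_jw_{jk}^0\xi_j/(n_k(w^0)+\lambda)$, whose coefficients are $O(1/n)$. Let $\zeta=\sum_i\alpha_i\xi_i$ with $\cF$-measurable $\alpha_i$. Then $\zeta^\top u_k$ is a sum of at most $p$ independent products of two centered, jointly normal variables. Bounding its mean and its centered part separately gives
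\begin{equation}\label{bilinear}
\|\zeta^\top u_k\|_{\psi_1}\lesssim\frac pn\sum_i|\alpha_i|+\sqrt{\frac pn}\Big(\sum_i\alpha_i^2\Big)^{1/2}.
\end{equation}
In particular $\|\xi_i^\top u_k\|_{L^2}^2\lesssim p/n$, so
\[
\|H(\tilde m-\mu^0)\|^2\le\|H\|\,u^\top Hu\lesssim\|H\|\sum_{i,k}\omega_i(\xi_i^\top u_k)^2=O_P(nR_n).
\]
Thus $n\|m^\circ-\tilde m\|^2=O_P(R_n)$.

\textit{Step 2: expansion of the gradient.} Write $N^\circ=N(m^\circ,(\Lambda-H)^{-1})$ and $\tilde t_k=\{p/(n_k(w^0)+\lambda)\}^{1/2}$. Let $\nu$ be either a draw from $N^\circ$ or the point $\nu^\circ$ with $\nu_k^\circ=(m_k^\circ,\tilde t_k)$. Put $\delta=\nu-\mu^0$, $a_{ik}=w_{ik}(\nu)-w_{ik}^0$, and
\[
Y_k=\sum_ia_{ik}(x_i-\nu_k)-(H\delta)_k,
\]
where $H$ is extended by zero to the extra coordinates. We claim that
\begin{equation}\label{residual}
\E\big[\|Y_k\|^21\{\nu\in B\}\mid\text{data}\big]=o_P(n).
\end{equation}

It suffices to work on the event $\{\|H\|\le n/(4K),\ \sqrt n\|m^\circ-\tilde m\|\le M\}$ for fixed $M$. All variables below are set to zero off this event. The bound \eqref{bilinear} remains true with $\delta_k$ in place of $u_k$. Indeed, $|\zeta^\top(m_k^\circ-\tilde m_k)|\le M\|\zeta\|/\sqrt n$, and given the data, $\zeta^\top(\nu_k-m_k^\circ)$ is centered normal with variance $\lesssim\|\zeta\|^2/n$.

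Write $b_{ik}=\xi_i^\top\delta_k+s_{ik}$ with $s_{ik}=(y_i-\mu_k^0)^\top\delta_k-\|\delta_k\|^2/2$. Then
\[
\|s_{ik}\|_{\psi_1}\lesssim\frac{\tau_i^2}{\sqrt n}+\frac pn,\qquad\|b_i\|_{\psi_1}\lesssim\frac{\tau_i^2}{\sqrt n}+\sqrt{\frac pn}=o(1),
\]
uniformly in $i$. So $r_i=\max_k|s_{ik}|+b_i^2e^{2b_i}$ satisfies $\|r_i\|_{L^2}\lesssim\tau_i^2/\sqrt n+p/n$.

Replace $b_{il}$ by $tb_{il}$ in \eqref{tilt}, for $0\le t\le1$. The second derivative in $t$ of the $k$th weight is at most $4b_i^2e^{2b_i}w_{ik}^0$ in absolute value. The weights sum to one, so it is also at most $4b_i^2e^{2b_i}\omega_i$ for every $k$. Taylor's formula gives
\[
a_{ik}=\sum_l(C_i)_{kl}\,\xi_i^\top\delta_l+\rho_{ik},\qquad|\rho_{ik}|\lesssim\omega_ir_i,
\]
and hence
\begin{equation}\label{three}
Y_k=\sum_i\rho_{ik}\xi_i+\sum_ia_{ik}(y_i-\mu_k^0)-\delta_k\sum_ia_{ik}.
\end{equation}

By Cauchy--Schwarz, the first term has squared norm $\lesssim\|\Omega\|\sum_i\omega_ir_i^2$. Its conditional expectation given the data is
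\[
O_P\big\{(n\eps+p)(\eps\Delta^4+p^2\eps/n)\big\}=o_P(n).
\]
Next let $h_i$ be $\cF$-measurable scalars with $|h_i|\lesssim\tau_i$. Apply \eqref{bilinear}, for $\delta_l$, with $\alpha_i=h_i(C_i)_{kl}$. Together with the bound on $\rho_{ik}$ and Lemma \ref{lem:overlap}, this gives
\begin{align*}
\Big\|\sum_ih_ia_{ik}\Big\|_{L^2}&\lesssim\sum_i\omega_i\tau_i\Big(\frac{\tau_i^2}{\sqrt n}+\frac pn\Big)+\sqrt{\frac pn}\Big(\sum_i\omega_i\tau_i^2\Big)^{1/2}\\
&=O_P\big(\sqrt n\,\eps\Delta^3+p\eps\Delta+\Delta\sqrt{p\eps}\big)=o_P(\sqrt n),
\end{align*}
where we used $p^2\eps/n=O(1)$. This bounds each of the at most $K$ coordinates of the second term of \eqref{three}. With $h_i=\Delta$ it also bounds the third term on $B$. This proves \eqref{residual}.

\textit{Step 3: the exact posterior.} On $(\R^p)^K$,
\[
\nabla_kf(\mu)=-\{\Lambda(\mu-\tilde m)\}_k+\sum_ia_{ik}(x_i-\mu_k).
\]
Since $\Lambda(m^\circ-\tilde m)=H(m^\circ-\mu^0)$, the gradient of $\log(d\Pi/dN^\circ)$ on $B^0=B\cap(\R^p)^K$ is exactly $Y$. Both measures give $B^0$ mass tending to one. By Lemma \ref{lem:concave} and (F2),
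\[
\KL\big(N^\circ(\cdot\mid B^0)\,\|\,\Pi(\cdot\mid B^0)\big)\le\frac K{nN^\circ(B^0)}\int_{B^0}\|Y\|^2dN^\circ=o_P(1).
\]
Pinsker's inequality proves the claim about $\Pi$.

\textit{Step 4: the VB posterior.} The gradient of $f(\nu)+p\sum_k\log t_k$ at $\nu^\circ$ equals $Y$, because $p/\tilde t_k=(n_k(w^0)+\lambda)\tilde t_k$. The gradient vanishes at the global maximizer $\nu_k^*=(\hat\mu_k,t_k^*)$, where $t_k^{*2}=p/(n_k(\varphi^*)+\lambda)$. With probability tending to one, both points lie in $B$, and $t_k^*/\tilde t_k\to1$ by Lemma \ref{lem:local}(i). Strong concavity gives $\|\nu^*-\nu^\circ\|\le2K\|Y\|/n=o_P(n^{-1/2})$. Finally,
\[
\KL\big(Q^*\|N(m^\circ,\Lambda^{-1})\big)\lesssim n\|\hat\mu-m^\circ\|^2+p\sum_k(t_k^*/\tilde t_k-1)^2\lesssim n\|\nu^*-\nu^\circ\|^2=o_P(1).
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:product}}

Since $R_n\lesssim\eps(p\wedge n)$, in both parts $p\to\infty$ and $n\eps\gtrsim R_n$. Along subsequences, either $n\eps\to\infty$ or $n\eps\asymp1$. The second case occurs only in part (ii), and it forces $p\asymp n$. In this proof, ``data'' includes $c^0$.

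\textit{Step 1: a test for all product measures.} Let $P$ be the projection onto the span of $\{\xi_i:i\in\cI\}$. Its rank is almost surely $r=|\cI|\wedge(p-\dim\cS)$. Define
\[
U_k(\mu)=\frac{n_k^0+\lambda}{\sqrt n}P\mu_k,\qquad T(\mu,\mu')=\{U_1(\mu)-U_1(\mu')\}^\top\sum_{k\ge2}\{U_k(\mu)-U_k(\mu')\}.
\]
Let $Q\in\cM$, let $A$ be measurable, and set $\alpha=\int_A\min(d\Pi,dQ)$. We claim that
\begin{equation}\label{swap}
(\Pi\otimes\Pi)(T\ge0,\ \mu\in A,\ \mu'\in A)\ge\alpha^4/2.
\end{equation}
Write $\mu=(u,v)$ with $u=\mu_1$, and let $F\in[0,1]$ be the density of $1_A\min(d\Pi,dQ)$ with respect to $Q$. The left side of \eqref{swap} is at least
\[
\int F(u,v)F(u',v')F(u',v)F(u,v')\,1\{T\ge0\}\,d(Q\otimes Q).
\]
Exchanging $u$ and $u'$ preserves $Q\otimes Q$ and the fourfold product, and reverses the sign of $T$. So the integral is at least half the integral of the fourfold product. Two applications of Cauchy--Schwarz bound the latter below by $(\int F\,dQ)^4=\alpha^4$.

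\textit{Step 2: decomposition of $T$.} Let $(\mu,c)$ and $(\mu',c')$ be independent draws from $\bar\Pi$. Fix $M$. In Steps 2 and 3, stochastic bounds are understood on the event $\mathcal B=\{\mu,\mu'\in B_M\}$. We have $U_k(\mu)=PS_k(c)/\sqrt n+e_k+h_k$, where
\[
e_k=\frac{n_k^0-n_k(c)}{\sqrt n}Pm_k(c),\qquad h_k=\frac{n_k^0+\lambda}{\sqrt n}P\{\mu_k-m_k(c)\}.
\]
Lemma \ref{lem:cavity}(i) gives $d(c)=O_P(n\eps)$. Given the data and $c$, the $h_k$ are independent centered normal vectors with covariances $\{1/K+o_P(1)\}P$. Since $P\mu_k^0=0$,
\[
\|Pm_k(c)\|\le\|\mu_k-\mu_k^0\|+\|\mu_k-m_k(c)\|=O_P(\sqrt{p/n}),
\]
so $\|e_k\|=O_P(\eps\sqrt p)$. The sum $\sum_kS_k(c)$ does not depend on $c$. With $W=P\{S_1(c)-S_1(c')\}/\sqrt n$, we therefore have
\begin{equation}\label{T}
T=(W+e+h)^\top(-W+e'+h').
\end{equation}
Here $e$ and $e'$ are functions of the data and the labels, of norm $O_P(\eps\sqrt p)$. Given the data and the labels, $h$ and $h'$ are independent centered normal vectors with covariances $\{2/K+o_P(1)\}P$ and $\{2(K-1)/K+o_P(1)\}P$.

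\textit{Step 3: $W$ is large.} For a constant $a>0$, let $\cI'=\{i\in\cI:b_i(\mu)\le a,\ \|\xi_i\|^2\ge p/2\}$. Lemma \ref{lem:cavity}(i) and Markov's inequality give
\begin{equation}\label{soft}
\Pb(\mathcal B,\ |\cI'|<|\cI|/2)\lesssim e^{-2a}+o(1).
\end{equation}
By \eqref{tilt}, $w_{i1}(\mu)\wedge w_{i2}(\mu)\ge e^{-2a}/4$ for $i\in\cI'$.

Condition on everything except $(c_i)_{i\in\cI}$. These labels are then independent, and $\sqrt n\,W$ is a constant vector plus $\sum_{i\in\cI}1\{c_i=1\}\xi_i$. If $|\cI'|\ge|\cI|/2$, the conditional mean of $\|W\|^2$ is at least $e^{-4a}|\cI|p/(64n)$. By (F3) and (F1), the conditional variance of $\|W\|$ is at most
\[
\frac1n\Big\|\sum_{i\in\cI}\xi_i\xi_i^\top\Big\|=O_P\Big(\frac{|\cI|+p}n\Big).
\]

Suppose $n\eps\to\infty$. With probability tending to one, $|\cI|\asymp n\eps$ and $r\asymp(n\eps)\wedge p\to\infty$. The variance is then negligible compared with $|\cI|p/n\asymp p\eps$. By Chebyshev's inequality and \eqref{soft}, $p\eps/\|W\|^2=O_P(1)$. Moreover, $p\eps\asymp\sqrt{rR_n}\to\infty$. In \eqref{T}, $e$ and $e'$ are thus $o_P(\|W\|)$, and the terms linear in $h$ or $h'$ are $O_P(\|W\|)$. Hence
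\begin{equation}\label{T2}
T=-\{1+o_P(1)\}\|W\|^2+h^\top h',\qquad\frac{\sqrt{rR_n}}{\|W\|^2}=O_P(1).
\end{equation}

\textit{Step 4: part (i).} Since $h^\top h'=O_P(\sqrt r)$ and $R_n\to\infty$, \eqref{T2} gives $\Pb(\mathcal B,\ T\ge0)\to0$. As $\Pi\le K!\,\bar\Pi$, inequality \eqref{swap} with $A=B_M$ shows that $\sup_{Q\in\cM}\int_{B_M}\min(d\Pi,dQ)\to0$. Now
\[
1-\|\Pi-Q\|_\TV\le\int_{B_M}\min(d\Pi,dQ)+\min\{\Pi(B_M^c),Q(B_M^c)\}.
\]
Both claims follow from Lemma \ref{lem:cavity}(ii), since $G\in\cM$.

\textit{Step 5: part (ii).} Suppose the infimum tends to zero. Then \eqref{swap}, with $A$ the whole space, gives
\begin{equation}\label{half}
(\Pi\otimes\Pi)(T<0)\le1/2+o_P(1).
\end{equation}
By Lemma \ref{lem:local}(i) we may take the draws from $\bar\Pi(\cdot\mid c\in\cC)$, under which still $\mu\mid c\sim Q_c$. By Lemma \ref{lem:cavity}(ii), the estimates above now hold without restriction to $\mathcal B$.

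If $n\eps\to\infty$, then given the data and the labels, $h^\top h'/\sqrt r$ is asymptotically $N(0,4(K-1)/K^2)$. The ratio $\|W\|^2/\sqrt r$ is bounded away from zero in probability. So \eqref{T2} gives $\liminf\Pb(T<0)>1/2$, contradicting \eqref{half}.

If $n\eps\asymp1$, the event $|\cI|=1$ has probability bounded away from zero. On it, \eqref{T} is a product of two scalars, and $e,e'=o_P(1)$. Given the data and the labels, the probability of $T<0$ is
\[
\frac12+2\Big\{\Phi\Big(\frac{|W|}{\sqrt{2/K}}\Big)-\frac12\Big\}\Big\{\Phi\Big(\frac{|W|}{\sqrt{2(K-1)/K}}\Big)-\frac12\Big\}+o_P(1).
\]
With $\cI=\{i\}$, the two values of $1\{c_i=1\}$ give values of $W$ that differ by $\|\xi_i\|/\sqrt n$. By \eqref{soft} and $p\asymp n$, $|W|$ exceeds a positive constant with probability bounded away from zero. So $\liminf\Pb(T<0\mid|\cI|=1)>1/2$, again contradicting \eqref{half}. \qed

\section{Proof of Theorem \ref{thm:main}}

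Condition (C2) gives $p\le n\Delta^2$, so
\begin{equation}\label{large}
R_n+(n+p)\eps\lesssim n\Delta^4e^{-\Delta^2/8}.
\end{equation}
Along any subsequence with $R_n\gtrsim1$, we thus have $\Delta^2=O(\log n)$ and $p=O(n)$. Theorem \ref{thm:product} then proves (d)$\Rightarrow$(a) and the last assertion. The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are immediate.

Assume (a). Along subsequences, one of three cases holds:
\begin{itemize}
\item $p=o(n)$ and $\Delta^2=O(\log n)$;
\item $p\asymp n$ and $\Delta^2=O(\log n)$;
\item $\Delta^2/\log n\to\infty$.
\end{itemize}
In the first case, (b) follows from Theorem \ref{thm:gauss}, because the KL divergences of its two Gaussians from $G$ are $\lesssim n\|m^\circ-\tilde m\|^2+\|H\|_F^2/n^2=o_P(1)$.

In the other two cases, $(n+p)\eps\to0$ and $\Pi(c=c^0)\to1$. In the second case this follows from $R_n\asymp n\eps$ and Lemma \ref{lem:cavity}. In the third it follows from \eqref{large} and Lemma \ref{lem:local}(ii). As $Q_{c^0}(\cD)\to1$, we get $\|\Pi-Q_{c^0}\|_\TV\to0$. With $d=d(w^0)=\sum_i\omega_i=O_P(n\eps)$, the bound \eqref{Dk} gives
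\[
\KL(G\|Q_{c^0})\lesssim\frac{d^2\Delta^2}n+d\Big(1+\frac pn\Big)+\frac{pd^2}{n^2}=o_P(1).
\]

It remains to treat $Q^*$. Compare the VB optimum with the product of $Q_{c^0}$ and the point mass at $c^0$, and then marginalize to $\mu$. This gives
\[
\KL(Q^*\|\bar\Pi)\le-\log\bar\Pi(c=c^0)=\log K!+o_P(1).
\]
Let $q_1,\dots,q_{K!}$ be the $Q^*$-masses of the permuted copies of $\cD$, with $q_1=Q^*(\cD)$. The chain rule gives
\[
\KL(Q^*\|\bar\Pi)\ge\log K!+\sum_jq_j\log q_j+q_1\KL\big(Q^*(\cdot\mid\cD)\,\|\,\Pi\big).
\]
By Lemma \ref{lem:local}(i), $q_1\to1$. Hence $\|Q^*-\Pi\|_\TV\to0$, and (b) follows. \qed

\section{Proof of Theorem \ref{thm:exact}}

The entries of $C_i$ are bounded by $\omega_i\le1$, and $(C_i)_{11}\ge1/16$ for $i\in\cI$. Lemma \ref{lem:overlap} gives $\|\E C_1\|_F\asymp\E\|C_1\|_F^2\asymp\eps$, so $s_n^2\asymp R_n$. By Theorem \ref{thm:main}, we may assume $s_n\to s\in(0,\infty)$. Then $p\to\infty$, $n\eps\to\infty$ and $\Delta^2=O(\log n)$.

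We have $\|H\|_F^2=\sum_{i,j}\tr(C_iC_j)(\xi_i^\top\xi_j)^2$. With $p'=p-\dim\cS$,
\[
\E[\|H\|_F^2\mid\cF]=p'\Big\|\sum_iC_i\Big\|_F^2+p'(p'+1)\sum_i\|C_i\|_F^2=\{1+o_P(1)\}\frac{2n^2s_n^2}{K^2}.
\]
The last equality holds because both sums have mean of order $n\eps$ and fluctuations $O_P(\sqrt{n\eps})$.

The gradient of $\|H\|_F^2$ in $\xi_i$ is $4\sum_j\tr(C_iC_j)\xi_j\xi_j^\top\xi_i$. Since $0\le\tr(C_iC_j)\lesssim\omega_i\omega_j$, its norm is $\lesssim\omega_i\|\Omega\|\|\xi_i\|$. The Gaussian Poincar\'e inequality and (F1) give
\[
\Var(\|H\|_F^2\mid\cF)\lesssim\E[\|\Omega\|^2\tr\Omega\mid\cF]=O_P\{(n\eps+p)^2n\eps p\}.
\]
This is smaller than the squared conditional mean by a factor of order $n\eps p\to\infty$.

Thus $A=\Lambda^{-1/2}H\Lambda^{-1/2}$ satisfies $\|A\|\to0$ and $\|A\|_F^2/2\to s^2$. Under $N(m^\circ,\Lambda^{-1})$, the log-likelihood ratio of the two Gaussians in Theorem \ref{thm:gauss} is $\frac12Z^\top AZ+\frac12\log\det(I-A)$ with $Z$ standard normal. By Lyapunov's theorem, its conditional law converges to that of $X\sim N(-s^2/2,s^2)$. The total variation distance therefore converges to $\E(1-e^X)_+=2\Phi(s/2)-1$. \qed

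\section{Proof of Theorem \ref{thm:collapse}}

Here $p\log n\gtrsim n\Delta^2$. So $p\to\infty$, and $n\log K$ and the error terms in \eqref{coarse} and \eqref{coarse2} are all $o(p\log n)$. If $\min_kn_k(\varphi)>n/\log n$, then \eqref{coarse2} gives $\Psi(\varphi)-\Psi(c^0)\le o(p\log n)$. Let $c^\dagger$ be obtained from $c^0$ by merging classes $1$ and $2$. Then $\mathrm{SS}(c^\dagger)=\{1+o(1)\}n\Delta^2/(2K)$, and \eqref{coarse} gives
\[
\Psi(c^\dagger)-\Psi(c^0)=-\frac{n\Delta^2}{4K}+\frac p2\log n+o(p\log n)\ge\{\kappa/2-o(1)\}p\log n.
\]
This gain dominates both the entropy and the logarithm of the number of labelings. The claims about the component sizes follow.

If $n_k(\varphi)\le n/\log n$, the $k$th factor of $Q_\varphi$ has variance at least $(\log n)/(2n)$ per coordinate. By Anderson's inequality, the event $\max_k\|\mu_k-\mu_k^0\|^2\ge p\log n/(4n)$ then has $Q_\varphi$-mass $1-o(1)$, uniformly in $\varphi$. So its mass tends to one under both $Q^*$ and $\Pi$. By \eqref{G}, its mass under $G$ tends to zero. \qed

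\section{Proof of Corollary \ref{cor:threshold}}

Suppose $\Delta^2\ge(1+\kappa)\Delta_*^2$. Then (C2) holds. If $p\le n$, then $R_n\lesssim1/\Delta$. If $p>n$, then $\Delta^2\ge8(1+\kappa)\log n$, and $R_n\to0$ by \eqref{large}. Apply Theorem \ref{thm:main}.

Suppose $\Delta^2\le(1-\kappa)\Delta_*^2$. Along subsequences where the third term of \eqref{threshold} is the largest, apply Theorem \ref{thm:collapse}. Otherwise $\Delta_*^2\le8\log n$, so $p=O(n)$, and $R_n\gtrsim\Delta_*^{-2}e^{\kappa\Delta_*^2/8}\to\infty$. Apply Theorem \ref{thm:product}(i). \qed

\section{Proof of Corollary \ref{cor:classical}}

The complete-data score of one observation, $(1\{c_i^0=k\}g_i)_k$, has covariance $I_{Kp}/K$. So $J=I_{Kp}/K-V$ is its expected conditional covariance given $x_i$. As in the proof of Lemma \ref{lem:concave},
\[
0\le v^\top Jv\le4\sum_k\E[\omega_i\{v_k^\top(x_i-\mu_k^0)\}^2].
\]
By Lemma \ref{lem:overlap}, for a constant $A$,
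\begin{equation}\label{J}
0\preceq J\preceq A\eps\,I_K\otimes(I_p+\Delta^2P_\cS).
\end{equation}
Hence $\|J\|_F^2\lesssim\eps^2(p+\Delta^4)\to0$. The three matrices $\Sigma$ therefore differ by $o(1)$ in Frobenius norm, and $\E\|(V^{-1}-KI)\dot\ell\|^2/n\to0$. By \eqref{G},
\[
\sqrt n\,\|\tilde m-\mu^0-K\dot\ell/n\|=O_P\big(\sqrt{(p+\Delta^2)/n}\big),\qquad\|K\Lambda/n-I\|_F^2=O_P(p/n).
\]
So $G$ is at distance $o_P(1)$ from each of the three Gaussians, and Theorem \ref{thm:main} gives the first claim. Every half-space with $\hat\mu$ on its boundary has $Q^*$-mass $1/2$. Thus $\|Q^*-G\|_\TV\to0$ also implies $\sqrt n\|\hat\mu-\tilde m\|\to0$.

It remains to approximate $\sqrt{K/n}\,\dot\ell$. Given $\cF$, the part $\dot\ell^\perp$ of the score in $(\cS^\perp)^K$ is centered normal with covariance $\Theta\otimes(I_p-P_\cS)$, where
\[
\Theta=\sum_iw_i^0w_i^{0\top}=\frac nKI_K+O_P(\sqrt n+n\eps).
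\]
Define
\[
Z_n=(\Theta^{-1/2}\otimes I_p)\dot\ell^\perp+\Big((n_k^0)^{-1/2}\sum_{i:c_i^0=k}P_\cS g_i\Big)_{k\le K},
\]
using auxiliary normal variables on the negligible events where a term is undefined. The two terms are independent standard normal vectors in complementary subspaces. By \eqref{J}, the projections on $\cS^K$ of the observed and complete-data scores differ by $O_P(\Delta\sqrt{n\eps})$. Therefore
\[
\|\sqrt{K/n}\,\dot\ell-Z_n\|^2=O_P(p/n+p\eps^2+\eps\Delta^2)=o_P(1).
\]
Under $Q^*$, the law of $\sqrt{n/K}(\mu-\hat\mu)$ is at distance $o_P(1)$ from $N(0,I_{Kp})$. The coverage claims follow because the normal and chi distribution functions are uniformly Lipschitz. \qed

\section{Proof of Proposition \ref{prop:two}}

Let $u$ be the coordinate of $x_1$ along $\mu_2^0-\mu_1^0$, measured from the midpoint. It has density $(2\pi)^{-1/2}e^{-\Delta^2/8-u^2/2}\cosh(\Delta u/2)$, and $v=w_{11}^0w_{12}^0=\frac14\operatorname{sech}^2(\Delta u/2)$. We have $\int\operatorname{sech}=\pi$, $\int\operatorname{sech}^3=\pi/2$ and $\eps\sim2(2\pi)^{-1/2}e^{-\Delta^2/8}/\Delta$. Dominated convergence gives $\E v\sim\pi\eps/4$ and $\E v^2\sim\pi\eps/32$. Finally, $\|\E C_1\|_F^2=4(\E v)^2$ and $\E\|C_1\|_F^2=4\E v^2$. \qed

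\section{Proof of Proposition \ref{prop:diag}}

The bound \eqref{J} uses only (C1), and it gives $\|J\|\to0$. By Lemma \ref{lem:overlap},
\[
\tr J=\E\sum_k(C_1)_{kk}\|x_1-\mu_k^0\|^2\ge(p-K)\E(C_1)_{11}\gtrsim p\eps.
\]
Let $n\alpha_j$, $j\le Kp$, be the coordinate precisions of $Q^*$. By Lemma \ref{lem:local}(i), $\alpha_j\to1/K$ uniformly in $j$, and the same holds for $V_{jj}$. Since $\sum_kn_k(\varphi^*)=n$, we have $\sum_j(\alpha_j-V_{jj})\ge\tr J$. By Cauchy--Schwarz, $\sum_j(\alpha_j-V_{jj})^2\gtrsim p\eps^2\to\infty$. For every center $m$, the Hellinger affinity of the two diagonal Gaussians is at most
\[
\prod_j\Big(\frac{2\sqrt{\alpha_jV_{jj}}}{\alpha_j+V_{jj}}\Big)^{1/2}\le\exp\Big\{-a\sum_j(\alpha_j-V_{jj})^2\Big\}
\]
for a constant $a>0$. This tends to zero. \qed

\end{document}
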